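# Multichannel Deconvolution with Long-Range Dependence: The Least Favourable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benhaddou, Kulik, Pensky and Sapatinas described long memory in multichannel deconvolution through the eigenvalues of the error covariance matrices. We ask which stationary errors are the hardest once the growth of the largest eigenvalue is prescribed, and whether fractional noise is among them. For arbitrary blurring functions and memory parameters, the minimax risk over a Sobolev ball equals, up to constants, the value of an explicit linear programme. For regular-smooth kernels, fractional noise is least favourable. For box-car kernels it need not be, because the error spectrum can resonate with the near-zeros of the kernels. With $M\ge3$ channels of common memory $d>0$ and badly approximable widths, the exact rate is $N^{-2s(1-2d)/(2s+3-2d+4d/M)}$. No choice of widths removes the term $4d/M$, but drawing the sample size $N$ at random does. For almost all widths and arbitrary memory parameters, we determine the risk over Besov balls up to logarithmic factors, and attain it with an adaptive wavelet estimator. A third zone appears between the usual dense and sparse zones.

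**AMS Subject Classifications:** 62G05 (primary), 62G08, 62M10, 11K60 (secondary).

**Keywords and Phrases:** Besov spaces, box-car kernel, Diophantine approximation, least favourable spectrum, long-range dependence, minimax risk, multichannel deconvolution.

## 1. Introduction

A real 1-periodic response function $f$ is to be recovered from
$$y(u_l,t_i)=\int_0^1 g(u_l,t_i-x)f(x)\,dx+\xi_{li},\qquad l=1,\dots,M,\quad i=1,\dots,N,\tag{1.1}$$
where $t_i=i/N$. The blurring functions $g(u_l,\cdot)$ are known, real, periodic and integrable. We keep $M$ fixed and let $N\to\infty$.

**Assumption A1.** The sequences $(\xi_{li})_{i\ge1}$ are centred, stationary, Gaussian and mutually independent. The covariance matrix $\Sigma_N^{(l)}$ of $(\xi_{l1},\dots,\xi_{lN})$ satisfies
$$\lambda_{\max}(\Sigma^{(l)}_N)\le C_0N^{2d_l}\quad\text{for all }N\ge1,\qquad 0\le d_1\le\dots\le d_M<1/2 .$$

Throughout, $\alpha_l=1-2d_l$.

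Benhaddou, Kulik, Pensky and Sapatinas (2014) used eigenvalues in order not to be tied to a particular model of long-range dependence (LRD), and Benhaddou (2017) followed them. Their condition is two-sided. As Section 2 explains, only its upper half, Assumption A1, can hold for a stationary sequence with $d_l>0$. This suggests our question: *what does Assumption A1 alone guarantee, and can errors that satisfy it be worse than fractional noise with the same memory parameters?*

Most work on LRD prescribes more about the errors. Wang (1996, 1997) and Wishart (2013) treat fractional noise in one channel. Caron, Dedecker and Michel (2020) observe that bounding a variance by the dimension times the largest eigenvalue is too crude under LRD, and they assume power-law decay of the covariances instead. Least favourable spectra are classical in robust filtering and regression (Kassam and Poor (1985), Samarov (1987)), for other classes of spectra.

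For box-car kernels in white noise, Johnstone and Raimondo (2004) found the minimax rate for one channel by Diophantine methods. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) gave upper bounds for several channels. The closest result under LRD is that of Kulik, Sapatinas and Wishart (2015). For fractional Brownian errors and badly approximable widths, they bound the squared $L^2$-risk in the dense zone, up to logarithms, by
$$N^{-2s\alpha_M/(2s+2+\alpha_1+1/M)} .\tag{1.2}$$
They do not give a lower bound.

We answer the question with matching upper and lower bounds. Over Sobolev balls they hold for every kernel and agree up to constants. For box-car kernels they extend to Besov balls and agree up to logarithms, both for the whole class A1 and for fractional noise. The two box-car rates can differ by a power of $N$. For $M\ge2$, the fractional rate is polynomially faster than (1.2). With a common memory $d<1/4$, so is the worst-case rate over the whole class. With $d>1/4$, no estimator attains (1.2) over that class.

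Section 2 describes the errors allowed by Assumption A1, and Section 3 constructs the estimators. Sections 4 and 5 state the lower and upper bounds. Section 6 turns them into explicit rates. Section 7 is a short discussion, and the proofs are in Section 8.

## 2. Stationary Sequences with a Bound on the Largest Eigenvalue

Positive constants $c,C$ may depend on the model and on the smoothness class, but not on $N$. We write $a\asymp b$ if $cb\le a\le Cb$. We write $a\lessapprox b$ if $a\le Cb\ln^CN$, and $a\approx b$ if this holds in both directions. The distance from $x$ to the nearest integer is $\|x\|$, and $e_m(t)=e^{2\pi\mathrm i mt}$. The letter $I$ denotes an interval of integers, and $|I|$ its cardinality.

This section concerns one channel, so we drop the index $l$. Let $\mu$ be the spectral measure of $(\xi_i)$ on $\mathbb R/\mathbb Z$, so that
$$\mathbb E\Big|\sum_{i=1}^Nx_i\xi_i\Big|^2=\int|X|^2d\mu,\qquad X(\theta)=\sum_{i=1}^Nx_ie_i(\theta).\tag{2.1}$$
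We call the errors *fractional* if $\mu$ has a density $\asymp\|\theta\|^{-2d}$. Fractional Gaussian noise and Gaussian ARIMA$(0,d,0)$ sequences are examples.

**Lemma 1.** *We have $\lambda_{\max}(\Sigma_N)\asymp N\sup\mu(J)$, where the supremum is over arcs $J$ of length $1/N$. Hence, up to the value of the constant, Assumption A1 is equivalent to Frostman's condition*
$$\mu(J)\le C|J|^{\alpha}\quad\text{for every arc }J.\tag{2.2}$$

This is a form of the large sieve inequality; compare Gallagher (1967) and Donoho and Logan (1992). Condition (2.2) limits the mass of spectral peaks but leaves their positions free.

**Remark 1.** Lemma 1 of Benhaddou et al. (2014, arXiv version) asserts that fractional errors also satisfy $\lambda_{\min}(\Sigma_N)\ge cN^{2d}$. This fails for $d>0$, because $\lambda_{\min}(\Sigma_N)\le\operatorname{Var}\xi_1$. Their minimax lower bound therefore concerns arrays whose variance grows with $N$, and a different argument is needed for stationary errors.

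Put $z_m=N^{-1}\sum_i\xi_i\overline{e_m(t_i)}$ for $|m|<N/2$. The next two lemmas show how much noise a set of frequencies can carry.

**Lemma 2.** *Let Assumption A1 hold.*

*(i) For every $I\subset(-N/2,N/2)$, we have $\sum_{m\in I}\mathbb E|z_m|^2\le C(|I|/N)^\alpha$.*

*(ii) Let $1\le K\le N/4$, $E\subset\{m:K/3\le|m|\le4K/3\}$ and $|c_m|\le1$. Then*
$$\mathbb E\Big|\sum_{m\in E}c_mz_m\Big|^2\le CN^{-\alpha}\min\{|E|,\,K^\alpha\ln^2N\}.$$
*For fractional errors, the left side is also at most $CN^{-\alpha}|E|K^{\alpha-1}$.*

**Lemma 3.** *For numbers $\sigma_m=\sigma_{-m}\ge0$, consider the inequality*
$$h^T\Sigma_N^{-1}h\le C\sum_{|m|<N/2}\frac{|h_m|^2}{\sigma_m}\quad\text{for all real vectors }h=\Big(\sum_{|m|<N/2}h_me_m(t_i)\Big)_{i\le N},\tag{2.3}$$
*where $0/0=0$.*

*(i) If $\sum_{m\in I}\sigma_m\le(|I|/N)^\alpha$ for all $I$, then some sequence satisfying Assumption A1, with spectral density at least $c\|\theta\|^{-2d}$, satisfies (2.3).*

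*(ii) Fractional errors satisfy (2.3) with $\sigma_m=N^{-\alpha}K^{\alpha-1}\mathbb I(|m|\le K)$, for any $1\le K<N/2$.*

## 3. The Estimation Algorithms

Let $1$ and $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer basis (see Johnstone et al. (2004)). The Fourier coefficients $\psi_{mjk}$ of $\psi_{jk}$ are bounded by $2^{-j/2}$ and vanish outside $C_j=\{m:2^j/3<|m|<2^{j+2}/3\}$. With $b_{jk}=\int f\psi_{jk}$, the Besov ball $B^s_{p,q}(A)$ is defined by
$$\Big|\int f\Big|+\Big\|\big(2^{j(s+1/2-1/p)}\|b_{j\cdot}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q}\le A .$$
We always assume that $1\le p,q\le\infty$ and $s>1/\min(p,2)$. We put
$$\gamma=(2/p-1)_+,\qquad s^*=s-\gamma/2>1/2 .$$

Let $f_m$ and $g_{lm}$ be the Fourier coefficients of $f$ and $g(u_l,\cdot)$. For $|m|<N/2$,
$$y_{lm}:=\frac1N\sum_iy(u_l,t_i)\overline{e_m(t_i)}=g_{lm}f_m+\delta_{lm}+z_{lm},\qquad \delta_{lm}=\sum_{k\ne0}g_{l,m+kN}f_{m+kN}.$$
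The $g_{lm}$ are bounded, and the Besov ball is bounded in a Sobolev space of order greater than $1/2$. The Cauchy–Schwarz inequality therefore bounds the aliasing terms:
$$\sum_{|m|<N/2}|\delta_{lm}|^2\le C/N.\tag{3.1}$$

**A linear estimator for arbitrary kernels.** Let $\Omega_N$ be the maximum of $\sum_{|m|<N/2}x_m$ over $x_m\ge0$ such that
$$\sum_m(1+|m|)^{2s}x_m\le1,\qquad\sum_{m\in I}|g_{lm}|^2x_m\le(|I|/N)^{\alpha_l}\quad\text{for all }l\text{ and }I.\tag{3.2}$$
This is the largest energy of a smooth signal that admissible errors can mask in every channel. By linear programming duality, there are $\eta,\eta_{lI}\ge0$ with
$$\eta+\sum_{l,I}\eta_{lI}(|I|/N)^{\alpha_l}=\Omega_N,\qquad\eta(1+|m|)^{2s}+\sum_{l=1}^M|g_{lm}|^2\sum_{I\ni m}\eta_{lI}\ge1\quad\text{for all }m.\tag{3.3}$$
For each $m$, find the largest of the $M+1$ terms in the last inequality. If it is the first, set $\widehat f_m=0$. If it is the term of channel $l$, set $\widehat f_m=y_{lm}/g_{lm}$. Define $\widehat f^{\,\rm lin}=\operatorname{Re}\sum_{|m|<N/2}\widehat f_me_m$.

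**A wavelet estimator for box-car kernels.** Now let $g(u,\cdot)$ be the periodization of a positive multiple of $\mathbb I(|t|<u)$. With $\beta_l=2u_l$,
$$g_{l0}>0,\qquad|g_{lm}|\asymp\|m\beta_l\|/|m|\quad(m\ne0).\tag{3.4}$$

**Assumption A2.** The kernels are box-cars and, for some $\kappa\ge0$ and all $m\ge1$,
$$\prod_{l=1}^M\|m\beta_l\|\ge\frac{c}{m\ln^\kappa(2m)}.$$

The product is at most $\varepsilon$ on a subset of the unit cube of measure $O(\varepsilon\ln^{M-1}(1/\varepsilon))$. By the Borel–Cantelli lemma, almost all widths satisfy Assumption A2 with $\kappa=M+1$.

Let $\mathcal E$ be the class of all error laws satisfying Assumption A1. Let $\mathcal F$ consist of one fixed law that is fractional in every channel. For real $K\ge1$ and $\mathbf L=(L_1,\dots,L_M)\in[1,\infty)^M$, write $P=L_1\cdots L_M$ and
$$v(K,\mathbf L)=K\min_l L_l^2N^{-\alpha_l}H_l,\qquad H_l=\begin{cases}\min(K^{\alpha_l},K/P)&\text{for }\mathcal E,\\ K^{\alpha_l}/P&\text{for }\mathcal F.\end{cases}\tag{3.5}$$

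We split each wavelet coefficient according to how close its frequencies are to the zeros of each kernel. Put $V(x)=2(1-|x|)_+-(1-2|x|)_+$. This function equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. For $\mathbf L\in\{1,2,4,\dots\}^M$, let
$$\chi_{\mathbf L}(m)=\prod_l\big[V(L_l\|m\beta_l\|)-V(2L_l\|m\beta_l\|)\big].$$
These numbers lie in $[0,1]$ and sum to 1 for $m\ne0$. They vanish unless $1/(4L_l)<\|m\beta_l\|<1/L_l$ for all $l$.

Given $j$ and $\mathbf L$, let $l$ attain the minimum in $v(2^j,\mathbf L)$, and set
$$\widehat b_{jk\mathbf L}=\sum_{m\in C_j}\chi_{\mathbf L}(m)\frac{y_{lm}}{g_{lm}}\overline{\psi_{mjk}},\qquad\tau_{j\mathbf L}^2=v(2^j,\mathbf L)\ln^{\kappa+4}N .$$
The pieces are thresholded separately:
$$\widehat f=\frac{y_{10}}{g_{10}}+\sum_{2^j\le N/4}\ \sum_{k,\mathbf L}\widehat b_{jk\mathbf L}\,\mathbb I\big(|\widehat b_{jk\mathbf L}|>\tau_{j\mathbf L}\big)\,\psi_{jk}.\tag{3.6}$$

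## 4. Minimax Lower Bounds for the $L^2$-Risk

For a set $B$ of functions and a class $\mathcal C$ of error laws, put
$$R_N(B,\mathcal C)=\inf_{\tilde f}\ \sup_{f\in B}\ \sup_{\mathcal C}\ \mathbb E\|\tilde f-f\|_2^2 .$$
For $\mathcal C=\mathcal E$ or $\mathcal F$, define
$$\rho_N(\mathcal C)=\max\ \min\big\{K^{-2s}(K/S)^\gamma,\ S\,v(K,\mathbf L)\big\}.\tag{4.1}$$
The maximum is over real $K$, $S$ and $L_l\ge1$ with $P\le S\le K\le N$. One may read $K$ as a frequency and $S$ as a number of active wavelet coefficients. Taking $K=1$ shows that $\rho_N\ge N^{-\alpha_1}\ge1/N$.

**Theorem 1.** *(a) For arbitrary kernels, $R_N(B^s_{2,2}(A),\mathcal E)\ge c\,\Omega_N$.*

*(b) Under Assumption A2, $R_N(B^s_{p,q}(A),\mathcal C)\gtrapprox\rho_N(\mathcal C)$ for $\mathcal C=\mathcal E$ and for $\mathcal C=\mathcal F$. Moreover, one law in $\mathcal E$, even if it is known to the statistician, forces a maximal risk $\gtrapprox\rho_N(\mathcal E)$ for all large $N$ that are powers of two.*

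## 5. Minimax Upper Bounds for the $L^2$-Risk

**Theorem 2.** *(a) For arbitrary kernels, $\mathbb E\|\widehat f^{\,\rm lin}-f\|_2^2\le C\Omega_N$ uniformly over $B^s_{2,2}(A)$ and $\mathcal E$.*

*(b) Let Assumption A2 hold, and let $\mathcal C=\mathcal E$ or $\mathcal F$. The estimator (3.6) satisfies $\mathbb E\|\widehat f-f\|_2^2\lessapprox\rho_N(\mathcal C)$ uniformly over $B^s_{p,q}(A)$ and $\mathcal C$.*

**Remark 2.** Together, the theorems give $R_N\asymp\Omega_N$ in case (a) and $R_N\approx\rho_N$ in case (b). The estimator (3.6) does not use $s,p,q$ or $A$. When all $d_l=0$, only one-point intervals matter in (3.2), and case (a) becomes the hyperrectangle principle of Donoho, Liu and MacGibbon (1990).

## 6. Illustrative Examples

**Example 1 (regular-smooth kernels).**

**Corollary 1.** *If $|g_{lm}|\asymp(1+|m|)^{-\nu_l}$ with $\nu_l\ge0$, then*
$$R_N(B^s_{2,2}(A),\mathcal E)\asymp R_N(B^s_{2,2}(A),\mathcal F)\asymp\min_lN^{-2s\alpha_l/(2s+2\nu_l+\alpha_l)}.$$

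So the rate known for fractional errors (Wang (1997), Kulik et al. (2015)) follows from the eigenvalue bound alone. For a common $\nu$ and $d_1>0$, it is polynomially faster than the rate $N^{-2s\alpha_1/(2s+2\nu+1)}$ of Benhaddou et al. (2014).

**Example 2 (box-car kernels with unequal memory).**

**Corollary 2.** *Let Assumption A2 hold and $p\ge2$. Then $R_N(B^s_{p,q}(A),\mathcal C)\approx N^{-r(\mathcal C)}$, where*
$$r(\mathcal E)=\max_{1\le k\le M}\frac{2s\sum_{l=1}^k\alpha_l}{k(2s+2)+2+\sum_{l=3}^k\alpha_l},\qquad r(\mathcal F)=\max\Big\{\frac{2s\alpha_1}{2s+3+\alpha_1},\ \frac{2s\bar\alpha}{2s+2+\bar\alpha}\Big\}.$$
*Here $\bar\alpha=(\alpha_1+\alpha_2)/2$, and the last term is omitted if $M=1$.*

Against fractional errors, at most two channels matter. Against the least favourable errors, all of them can. For $k\ge3$, the $k$-th ratio in $r(\mathcal E)$ exceeds the previous ratio exactly when $2s\alpha_k/(2s+2+\alpha_k)$ does. This last number is the exponent that channel $k$ would give alone with a regular kernel of degree one.

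**Example 3 (box-car kernels with equal memory).** Let $d_l=d$ for all $l$, and $\alpha=1-2d$.

**Corollary 3.** *Let Assumption A2 hold and $M\ge2$. Then $R_N(B^s_{p,q}(A),\mathcal E)\approx N^{-r}$, where*
$$r=\begin{cases}\dfrac{2s\alpha}{2s+2+\alpha+4d/M},&s^*\ge\gamma\big(1-d+\frac{2d}M\big),\\[3mm]\dfrac{(2s-\gamma\alpha)\alpha}{2s-\gamma\alpha+2+4d/M},&\frac{\gamma(1-d)M}{M+2}\le s^*\le\gamma\big(1-d+\frac{2d}M\big),\\[3mm]\dfrac{2s^*\alpha}{2s^*+1+\alpha},&s^*\le\frac{\gamma(1-d)M}{M+2}.\end{cases}$$

All three zones occur, for instance when $p=1$, $M=4$ and $d=0.1$. In the middle zone the hardest functions are combs: a spike of width $1/K$ is repeated at about $K^{2d}$ points of the form $\sum_lk_l\beta_l$. This zone merges with the sparse zone when $d=0$.

Over Sobolev balls we can remove the logarithms and treat all widths. Recall that $(\beta_l)$ is *badly approximable* (BA) if $\max_l\|m\beta_l\|\ge cm^{-1/M}$ for all $m\ge1$.

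**Theorem 3.** *Consider $M\ge3$ box-car channels with a common memory $0<d<1/2$. Put $B=B^s_{2,2}(A)$ and $r=2s\alpha/(2s+2+\alpha+4d/M)$.*

*(a) For every choice of widths, $\limsup_{N}N^rR_N(B,\mathcal E)>0$.*

*(b) If $(\beta_l)$ is BA, then $R_N(B,\mathcal E)\asymp N^{-r}$.*

*(c) Let $(\beta_l)$ be BA, and draw $N$ uniformly from $\{N_0,\dots,2N_0-1\}$, independently of the errors. Then a linear estimator has risk at most $CN_0^{-2s\alpha/(2s+2+\alpha)}$, uniformly over $B$ and $\mathcal E$. The expectation here includes the draw of $N$.*

## 7. Discussion

For regular kernels, a bound on the largest eigenvalue guarantees the fractional rate. When the Fourier coefficients of the kernels oscillate, the positions of the spectral peaks matter as well. The least favourable errors place their peaks at the points $m/N$ for which several box-cars nearly vanish together. Their spectral density is at least $c\|\theta\|^{-2d}$, so their largest eigenvalues and the variances of their partial sums have the same orders as those of fractional noise.

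The customary restriction to $N=2^J$ also has a cost. By Theorem 1(b), one stationary law resonates at all such sample sizes. In the setting of Theorem 3(c), no law resonates on average over $N$, and the rate of a regular kernel of degree one is restored.

We have not determined the logarithmic factors in parts (b) of Theorems 1 and 2. We have also assumed that the $d_l$ are known and that $M$ is fixed.

## 8. Proofs

### 8.1 Proofs of the Statements in Section 2

Let $D(\theta)=N^{-1}\sum_{i=1}^Ne_i(\theta)$, so that $|D(\theta)|\le\min\{1,1/(2N\|\theta\|)\}$.

**Proof of Lemma 1.** Take a unit vector $x$ in (2.1). On an arc $J$ of length $1/N$,
$$\sup_J|X|^2\le N\int_J|X|^2+2\int_J|XX'| .$$
Sum over a partition into $N$ such arcs and use $\|X'\|_2\le2\pi N$. This gives $\int|X|^2d\mu\le(1+4\pi)N\sup\mu(J)$. Conversely, $X=\sqrt N D(\cdot-\theta_0)$ satisfies $|X|^2\ge4N/\pi^2$ on the arc of length $1/N$ centred at $\theta_0$. $\square$

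Summing (2.2) over arcs of lengths $2^kh$ gives, for all $h>0$ and $\theta_0$,
$$\int\min\{1,h^2/\|\theta-\theta_0\|^2\}\,d\mu(\theta)\le Ch^\alpha.\tag{8.1}$$

**Proof of Lemma 2.** (i) By (2.1), $\mathbb E|z_m|^2=\int|D(\theta-m/N)|^2d\mu$. Fix $m_0\in I$ and put $h=|I|/N$. By Parseval's identity, $\sum_{m\in I}|D(\theta-m/N)|^2\le1$. If $\|\theta-m_0/N\|\ge2h$, this sum is also at most $h^2/\|\theta-m_0/N\|^2$. Now apply (8.1).

(ii) We have $\sum c_mz_m=\sum x_i\xi_i$, where $\sum|x_i|^2\le|E|/N$ and $X=\sum c_mD(\cdot-m/N)$. Assumption A1 gives the bound $C_0N^{-\alpha}|E|$. Also,
$$|X(\theta)|\le C\ln N\,\min\{1,K/(N\|\theta\|)\},$$
so (8.1) gives the bound $C(K/N)^\alpha\ln^2N$.

For fractional errors, the region $\|\theta\|\ge K/(6N)$ contributes at most $C(N/K)^{2d}|E|/N$ to (2.1). On the remaining arc, $|X|\le3|E|/K$, so that arc contributes at most $C(|E|/K)^2(K/N)^\alpha$. Both quantities are at most $CN^{-\alpha}|E|K^{\alpha-1}$, since $|E|\le3K$. $\square$

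**Proof of Lemma 3.** Fix a real, even, smooth, compactly supported function $w$ equal to 1 on $[0,1]$. Its Fourier transform $\widehat w$ decreases rapidly. For $X$ as in (2.1), Fourier inversion gives
$$X(m/N)=\int_{\mathbb R}\widehat w(y)\,X\big((m+y)/N\big)\,dy .$$
Let $\mu_0$ be the image of the measure $\sigma_m|\widehat w(y)|\,dy$ under $(m,y)\mapsto(m+y)/N\bmod1$. It is symmetric. Two applications of the Cauchy–Schwarz inequality give
$$|x^Th|^2=\Big|\sum_mh_mX(m/N)\Big|^2\le\|\widehat w\|_1\sum_m\frac{|h_m|^2}{\sigma_m}\int|X|^2d\mu_0 .$$
Since $h^T\Sigma_N^{-1}h=\sup_x(x^Th)^2/(x^T\Sigma_Nx)$, inequality (2.3) holds whenever $\mu\ge c\mu_0$ and $\Sigma_N$ is invertible. The density of $\mu_0$ is
$$a_0(\theta)=N\sum_m\sigma_m\sum_{k\in\mathbb Z}|\widehat w(N\theta+Nk-m)|\le CN\max_m\sigma_m .$$

(i) If $|J|\le1/N$, then $\mu_0(J)\le CN^{1-\alpha}|J|\le C|J|^\alpha$. Suppose that $|J|>1/N$. For each $y$, the integers $m$ with $(m+y)/N\in J$ form at most two intervals, each of cardinality at most $2N|J|$. So again $\mu_0(J)\le C|J|^\alpha$. By Lemma 1, $\mu=c(\mu_0+\|\theta\|^{-2d}d\theta)$ satisfies Assumption A1 when $c$ is small.

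(ii) The decay of $\widehat w$ gives $a_0(\theta)\le C(N/K)^{2d}\min\{1,K/(N\|\theta\|)\}\le C\|\theta\|^{-2d}$. $\square$

### 8.2 Proof of the Minimax Lower Bounds

We use the following form of Assouad's lemma (see Tsybakov (2009), Chapter 2).

**Lemma 4.** *Let finitely many real functions $\phi_i$ satisfy $\|\sum c_i\phi_i\|_2^2\ge\frac12\sum c_i^2\|\phi_i\|_2^2$ for all real $c_i$. Suppose that every $f_\omega=\sum\omega_i\phi_i$, $\omega_i\in\{0,1\}$, lies in $B$. Suppose also that, under a given error law, changing one $\omega_i$ gives a Kullback divergence of at most $1/2$. Then every estimator has maximal risk over $B$ at least $\frac1{32}\sum\|\phi_i\|_2^2$ under that law.*

**Proof.** Let $f_{\widehat\omega}$ be the member of the family closest to $\tilde f$. Then $\|\tilde f-f_\omega\|_2^2\ge\frac18\sum\|\phi_i\|_2^2\,\mathbb I(\widehat\omega_i\ne\omega_i)$. For uniformly distributed $\omega$, Pinsker's inequality gives $\mathbb P(\widehat\omega_i\ne\omega_i)\ge1/4$. $\square$

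**Proof of Theorem 1(a).** Since $|g_{lm}|=|g_{l,-m}|$, the programme (3.2) has an optimal solution with $x_m=x_{-m}$. Take $\phi_m(t)=c\sqrt{x_m}\cos(2\pi mt)$ for $0\le m<N/2$. In channel $l$, use the errors from Lemma 3(i) with $\sigma_m=|g_{lm}|^2x_m$.

Changing one coordinate gives the divergence $\frac12\sum_lh_l^T(\Sigma_N^{(l)})^{-1}h_l$, where $h_l$ is the vector of samples of $g(u_l,\cdot)*\phi_m$. By (2.3), this is at most $CMc^2$. For small $c$, the first constraint in (3.2) puts every $f_\omega$ in $B^s_{2,2}(A)$. Lemma 4 now gives the result. $\square$

For box-car kernels we need two more facts.

First, let $\ell=C\ln^\kappa N$ with $C$ large. Applying Assumption A2 to differences shows that
$$\{|m|\le N:\ \|m\beta_l\|\le1/L_l\text{ for all }l\}\quad\text{is }(P/\ell)\text{-separated.}\tag{8.2}$$

Second, each of the sequences
$$(1-|m|/K)_+\quad(K>0),\qquad(1-L\|m\beta\|)_+\quad(L\ge2)\tag{8.3}$$
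is the Fourier transform of a probability measure on the circle. For the first, this is Fejér's theorem. For the second, the periodic function $(1-L\|x\|)_+$ has nonnegative Fourier coefficients summing to 1, and these are the masses placed at the multiples of $\beta$.

**Proof of Theorem 1(b).** Let $K,S,\mathbf L$ attain (4.1), with $S=K$ if $p\ge2$. Since $1/N\le\rho_N\le K^{-2s^*}$, we have $K=o(N)$. Put $k=K/P\ge1$ and $K_1=4\cdot5^MK$. For large $N$, $K_1<N/2$.

*Step 1: a comb.* Let $F$ be the real even trigonometric polynomial with coefficients
$$F_m=\big[1-V(2\ell m/K)\big]\,(1-|m|/K_1)_+\prod_l(1-2L_l\|m\beta_l\|)_+ ,$$
and let $E$ be its spectrum. By (8.3), $\|F\|_1\le4$. By (8.2), $|E|\le C\ell k$. Hence $\|F\|_\infty$ and $\|F\|_2^2$ are at most $b:=C\ell k$. On $E$ we have $|m|\ge K/(4\ell)$, so (3.4) gives
$$|g_{lm}|\le C\ell/(KL_l),\qquad m\in E.\tag{8.4}$$

To bound $\|F\|_2$ from below, split the $M$-torus into at most $5^MP$ boxes with sides at most $1/(4L_l)$. One box contains $(m\beta_l)_l$ for at least $2k$ integers $m\in[0,K_1/2]$. Subtracting the least of them yields at least $2k$ integers in this range with $\|m\beta_l\|\le1/(4L_l)$ for all $l$. By (8.2), at most $1+k/2\le3k/2$ of these lie in $[0,K/(2\ell)]$. The others have $F_m\ge2^{-M-1}$. Thus $\|F\|_2^2\ge ck$.

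*Step 2: nearly orthogonal translates.* Let $Q=\lceil\varepsilon S/P\rceil$ for a small constant $\varepsilon$. Draw $x_1,\dots,x_Q$ independently and uniformly on the circle. The inner product of $F(\cdot-x_i)$ and $F(\cdot-x_{i'})$ is $(F*F)(x_i-x_{i'})$. For $i\ne i'$, its expected absolute value is at most 16.

With probability at least $1/2$, the absolute off-diagonal entries of the Gram matrix therefore sum to at most $32Q(Q-1)$. On this event, at least $Q/2$ rows have off-diagonal absolute sum at most $64(Q-1)\le64\varepsilon k\le\|F\|_2^2/2$. Keep only the corresponding translates. By Gershgorin's theorem, their Gram matrix has all eigenvalues in $[\frac12\|F\|_2^2,\frac32\|F\|_2^2]$.

Next put $G(t)=\sum_{i\le Q}|F(t-x_i)|$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{G(t)/b}\le e^{8Q/b}\le C$. With probability tending to 1, it follows that $G\le3b\ln N$ on a grid of $N^2$ equispaced points. By Bernstein's inequality, $G$ has Lipschitz constant at most $2\pi K_1Qb\le CN^2b$. We may thus fix the $x_i$ so that the Gram bounds hold and $\|G\|_\infty\lessapprox k$.

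*Step 3: membership of the Besov ball.* For the retained translates, put $\phi_i=aF(\cdot-x_i)$. Here $a^2=\zeta\rho_N/(Qk)$, and $\zeta$ is a negative power of $\ln N$ to be chosen. Then $\sum\|\phi_i\|_2^2\ge c\zeta\rho_N$, while
$$\|f_\omega\|_2^2\lessapprox\zeta\rho_N,\qquad\|f_\omega\|_1^2\le16a^2Q^2\le C\zeta\rho_NS/K .$$
If $p>2$, then $Q\asymp k$, and so $\|f_\omega\|_\infty^2\le a^2\|G\|_\infty^2\lessapprox\zeta\rho_N$. If $p\le2$, we use $\|f\|_p\le\|f\|_1^\gamma\|f\|_2^{1-\gamma}$. In both cases,
$$\|f_\omega\|_p^2\lessapprox\zeta\rho_N(S/K)^\gamma\le\zeta K^{-2s}.$$
A trigonometric polynomial $f$ of degree at most $K_1$ has Besov norm at most $CK^s\|f\|_p$. Hence every $f_\omega$ lies in the ball if $\zeta$ is small enough.

*Step 4: the errors.* For $\mathcal E$, take in channel $l$
$$\sigma_m=\frac{N^{-\alpha_l}H_l}{C\ell k}\,\mathbb I(m\in E)=\frac{N^{-\alpha_l}\min(1,K^{\alpha_l}/k)}{C\ell}\,\mathbb I(m\in E).$$
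To check the hypothesis of Lemma 3(i), it suffices to consider $I\subset[-K_1,K_1]$. By (8.2), $|E\cap I|\le1+\ell|I|/P$. Therefore, for $C$ large,
$$\sum_{m\in I}\sigma_m\le C^{-1}N^{-\alpha_l}\big(1+|I|K^{\alpha_l-1}\big)\le(|I|/N)^{\alpha_l}.$$
For $\mathcal F$, use Lemma 3(ii) with $K_1$ in place of $K$. In both cases, (2.3) holds with $\sigma_m\gtrapprox N^{-\alpha_l}H_l/k$ on $E$.

By (8.4), the divergence between neighbours is
$$\lessapprox\sum_l\frac{a^2k^2}{K^2L_l^2N^{-\alpha_l}H_l}\le\frac{M\zeta\rho_Nk}{QK\,v(K,\mathbf L)}\le\frac{C\zeta\rho_N}{S\,v(K,\mathbf L)}\le C\zeta .$$
Take $\zeta=\ln^{-C}N$ with $C$ large, and apply Lemma 4.

*Step 5: a single law.* Let $\mu_l^{(J)}$ be the spectral measure used in channel $l$ when $N=2^J$. The measures $\frac12\sum_JJ^{-2}\mu_l^{(J)}$ define a law in $\mathcal E$. Under it, the divergences at $N=2^J$ increase by a factor of at most $2J^2$, which is absorbed by $\zeta$. $\square$

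### 8.3 Proof of the Minimax Upper Bounds

**Proof of Theorem 2(a).** The largest of the $M+1$ terms in (3.3) is at least $1/(M+1)$. Hence
$$\sum_{|m|<N/2}|\widehat f_m-f_m|^2\le(M+1)\Big[\eta\sum_m(1+|m|)^{2s}|f_m|^2+\sum_{l,I}\eta_{lI}\sum_{m\in I}|\delta_{lm}+z_{lm}|^2\Big].$$
By Lemma 2(i), (3.1) and (3.3), the expectation of the right side is at most $C\Omega_N$. The frequencies $|m|\ge N/2$ contribute at most $C/N$. Finally, $\Omega_N\ge c/N$, because $x_m=(c/N)\mathbb I(m=0)$ satisfies (3.2). $\square$

**Proof of Theorem 2(b).** Since $\rho_N$ is the same for all $p\ge2$, the Besov embeddings let us assume that $p\le2$ and $q=\infty$. The constant term and the omitted levels contribute at most $CN^{-\alpha_1}\le C\rho_N$.

Write $K=2^j$ and $E_{j\mathbf L}=\{m\in C_j:\chi_{\mathbf L}(m)\ne0\}$. The set in (8.2) contains 0. Thus, if $E_{j\mathbf L}$ is not empty,
$$P\le2\ell K,\qquad|E_{j\mathbf L}|\le C\ell K/P.\tag{8.5}$$
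In particular, only $O(\ln^{M+1}N)$ pairs $(j,\mathbf L)$ contribute to (3.6).

Let $b_{jk\mathbf L}=\sum_m\chi_{\mathbf L}(m)f_m\overline{\psi_{mjk}}$, so that $b_{jk}=\sum_{\mathbf L}b_{jk\mathbf L}$. By the Cauchy–Schwarz inequality, it suffices to bound the risk for one pair $(j,\mathbf L)$ by $\rho_N$, up to logarithms. Fix a pair, and write $b_k$, $\widehat b_k$, $v$, $\tau$ and $E$ for the corresponding quantities.

*Step 1: thresholding.* The error $\epsilon_k=\widehat b_k-b_k$ is a real Gaussian variable. It equals $\sum_{m\in E}c_m(z_{lm}+\delta_{lm})$, where $|c_m|^2\le CKL_l^2$ by (3.4). For both classes, $K/(PN)\le N^{-\alpha_l}H_l$. Lemma 2(ii), (3.1) and (8.5) therefore give
$$\mathbb E\epsilon_k^2\le Cv\ln^{\kappa+2}N=C\tau^2/\ln^2N .$$
When $|\epsilon_k|\le\tau/2$, the thresholded estimate differs from $b_k$ by at most $3\min(|b_k|,\tau)$. It always differs by at most $\tau+|\epsilon_k|$. Moreover, $\mathbb P(|\epsilon_k|>\tau/2)\le Ce^{-c\ln^2N}$ and $\tau\le N^C$. The risk for this pair is thus $\lessapprox U+1/N$, where
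$$U=\sum_k\min(b_k^2,v).$$

*Step 2: three bounds for $U$.* Put $\Phi(S)=K^{-2s}(K/S)^\gamma$. We claim that
$$U\le Kv,\qquad U\le Sv+C\Phi(S)\ \text{ for all }S\ge1,\qquad U\lessapprox\Phi(P).\tag{8.6}$$
The first bound is immediate.

For the second, (8.3) shows that $\chi_{\mathbf L}$ is the Fourier transform of a signed measure of total variation at most $6^M$. The Besov norm is equivalent to a translation-invariant norm (Meyer (1992)), so convolution with this measure increases it by at most a constant factor. Hence $\|b\|_{\ell^p}^2\le CK^{-2s+\gamma}$. The $\lfloor S\rfloor$ largest coefficients contribute at most $Sv$ to $U$. The others are at most $S^{-1/p}\|b\|_{\ell^p}$ in absolute value, so their squares sum to at most $S^{-\gamma}\|b\|_{\ell^p}^2$.

For the third, let $f^\circ$ be the sum of the wavelet levels $j-1$, $j$ and $j+1$ of $f$. It has the same Fourier coefficients as $f$ on $C_j$, and $\|f^\circ\|_p\le CK^{-s}$. The Bessel, Hölder and Hausdorff–Young inequalities give
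$$U\le\sum_{m\in E}|f_m|^2\le|E|^\gamma\|f^\circ\|_p^2\lessapprox\Phi(P).$$

*Step 3: comparison with $\rho_N$.* Suppose that $P\le K$. If $Kv\le\Phi(K)$, the first bound in (8.6) gives $U\le\rho_N$. If $Pv\ge\Phi(P)$, the third gives $U\lessapprox\rho_N$. Otherwise, $Sv=\Phi(S)$ for some $S\in[P,K]$, and the second gives $U\le C\rho_N$.

If $K<P\le2\ell K$, decrease the $L_l$ to real numbers $L_l'\ge1$ with product $K$. Then $v\le4\ell^2v(K,\mathbf L')$. The first and third bounds give $U\lessapprox\min\{K^{-2s},Kv(K,\mathbf L')\}\le\rho_N$. $\square$

### 8.4 Proofs of the Statements in Section 6

**Proof of Corollary 1.** Let $K=\max_lN^{\alpha_l/(2s+2\nu_l+\alpha_l)}$. For the maximizing $l$, (3.2) gives
$$\Omega_N\le K^{-2s}+CK^{2\nu_l}(K/N)^{\alpha_l}\le CK^{-2s}.$$
This bounds both risks, because fractional errors satisfy Assumption A1 with some constant.

Conversely, let $x_m=cK^{-2s-1}\mathbb I(K\le|m|\le2K)$. Then $|g_{lm}|^2x_m\le CcN^{-\alpha_l}K^{\alpha_l-1}$ for every $l$. So $x$ satisfies (3.2), and $\Omega_N\ge cK^{-2s}$. For $\mathcal F$, repeat the proof of Theorem 1(a) with this $x$ and Lemma 3(ii). $\square$

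**Proof of Corollary 2.** Since $\gamma=0$, we take $S=K$. Then
$$\rho_N=\max_K\min\{K^{-2s},K^2W\},\qquad W=\max_{\mathbf L:\,P\le K}\ \min_lL_l^2N^{-\alpha_l}H_l .$$

For $\mathcal E$, put $w_l=N^{-\alpha_l}$ for $l\le2$ and $w_l=(K/N)^{\alpha_l}$ for $l\ge3$. This sequence is nondecreasing. We claim that
$$W=t:=\min_{1\le k\le M}(K^2w_1\cdots w_k)^{1/k}.$$
The term of the first channel is at most $K^2w_1$. For $k\ge2$, multiply the terms of the first $k$ channels, using $H_l\le K/P$ for $l\le2$ and $H_l\le K^{\alpha_l}$ otherwise. The product is at most $K^2w_1\cdots w_k$. Thus $W\le t$.

For the converse, put $q_l=\max(1,t/w_l)$. The definition of $t$ and the monotonicity of $w_l$ give $\prod q_l=K^2$. Let $h=\min(K^{\alpha_3},q_2)$ if $M\ge3$, and $h=1$ otherwise. Choose $L_l^2=q_l/h$ for $l\le2$ and $L_l^2=q_l$ for $l\ge3$. Then $L_l\ge1$ and $K/P=h$.

For $l\le2$ we have $H_l=h$, so the $l$-th term is $q_lw_l\ge t$. For $l\ge3$, the term is again $q_lw_l$ unless $h<K^{\alpha_l}$. In that case $h=q_2$, and the term is at least $N^{-\alpha_l}q_2\ge w_2q_2\ge t$. This proves the claim.

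For $\mathcal F$, put $w_l=(K/N)^{\alpha_l}$ for all $l$. The terms are now $L_l^2w_l/P$. The first term and the geometric mean of the first two give $W\le\min(Kw_1,\sqrt{w_1w_2})$. Equality holds for $L_1=\min(K,\sqrt{w_2/w_1})$ and $L_l=1$, $l\ge2$. If $M=1$, read $w_2=\infty$.

In both cases, $K^2W$ is a minimum of increasing powers of $K$. The optimal $K$ is the largest of the points at which one of them equals $K^{-2s}$. Solving these equations gives the stated exponents. $\square$

**Proof of Corollary 3.** For a given $P$, equal $L_l$ are optimal. Since $M\ge2$, maximizing over $P\le S$ gives
$$v=N^{-\alpha}K^{1+\alpha}\min(S,K^{2d})^{2/M}.$$
Write $S=K^x$ with $0\le x\le1$. The two terms in (4.1) become $K^{-a(x)}$ and $N^{-\alpha}K^{b(x)}$, where
$$a(x)=2s^*+\gamma x,\qquad b(x)=1+\alpha+x+\tfrac2M\min(x,2d).$$
Maximizing over $K$ gives $N^{-\alpha a/(a+b)}$, so it remains to maximize $b/a$. This ratio is monotone on each of $[0,2d]$ and $[2d,1]$. On the first interval, its derivative has the sign of $s^*-\gamma(1-d)M/(M+2)$. On the second, it has the sign of $s^*-\gamma(1-d+2d/M)$. The three zones therefore correspond to $x=1$, $x=2d$ and $x=0$. $\square$

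**Proof of Theorem 3.** By Remark 2, parts (a) and (b) are statements about $\Omega_N$. Write $\Delta_m=\max_l\|m\beta_l\|$.

(a) If all $\beta_l$ are rational, some frequency is lost in every channel, and $\Omega_N\ge c$. Assume that some $\beta_l$ is irrational.

For an integer $L$, split the $M$-torus into $L^M$ equal cubes, and let $K_0=\lceil(2L^M)^{1/(2d)}\rceil$. Choose a cube $\mathcal Q$ and an interval $I\subset\{1,\dots,K_0\}$ that maximize
$$\Lambda=|I|^{-\alpha}\,\#\{m\in I:(m\beta_l)_l\in\mathcal Q\}.$$
By the pigeonhole principle, $\Lambda\ge K_0^{2d}/L^M\ge2$. Put $K=|I|$, and let $E$ be the set just counted, shifted so that its least element is 0. Then $E\subset[0,K)$, $\Delta_m\le1/L$ on $E$, and
$$|E|=\Lambda K^\alpha,\qquad|E\cap I'|\le\Lambda|I'|^\alpha\quad\text{for every interval }I'.\tag{8.7}$$
Since $E$ contains a nonzero integer, $K\to\infty$ as $L\to\infty$. Since $K\le K_0$, we have $L^2\ge cK^{4d/M}$.

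By (8.7), for a small constant $\varepsilon$ and large $K$, at least half of $E$ lies in $[\varepsilon K,K]$. Put $x_m=cK^{-2s}/|E|$ on this part of $E$, and $x_m=0$ elsewhere. Let $N$ be any integer with $N^\alpha\asymp K^{2s+2+\alpha+4d/M}$. By (3.4) and (8.7),
$$\sum_{m\in I'}|g_{lm}|^2x_m\le Cc\,K^{-2s-2-\alpha}L^{-2}|I'|^\alpha\le(|I'|/N)^\alpha$$
for small $c$. So $x$ satisfies (3.2), and $\Omega_N\ge cK^{-2s}/2\asymp N^{-r}$.

(b) For a BA tuple, the set $\{m:\Delta_m\le1/L\}$ is $cL^M$-separated. In the construction above, this gives $K\ge cL^M(|E|-1)\ge cL^MK^\alpha$. Thus $K\asymp L^{M/(2d)}$, and every large $N$ corresponds to some integer $L$. The lower bound therefore holds for all large $N$.

For the upper bound, let $x$ satisfy (3.2), and let $1\le K<N/2$. For dyadic $L$, the set
$$E_L=\{0<|m|\le K:\ 1/(2L)<\Delta_m\le1/L\}$$
has at most $CK/L^M$ elements, by separation. On it, $\sum_l|g_{lm}|^2\ge c(KL)^{-2}$. Apply (3.2) to $[-K,K]$ and to single points. This gives
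$$\sum_{m\in E_L}x_m\le CN^{-\alpha}K^2L^2\min(K^\alpha,K/L^M).$$
Because $M\ge3$, these bounds decrease geometrically on both sides of $L=K^{2d/M}$. Also $x_0\le CN^{-\alpha}$. Hence
$$\Omega_N\le K^{-2s}+CN^{-\alpha}K^{2+\alpha+4d/M}.$$
Balancing the two terms proves (b).

(c) Let $0<|m|<N_0/4$ and $|\theta|\le1/2$. Then $|D(\theta-m/N)|^2\le C/(1+(N\theta-m)^2)$. If $|m|/4\le N_0|\theta|\le2|m|$, the average of this bound over $N$ is at most $C/(N_0|\theta|)\le C/|m|$. Otherwise, each term is at most $C\min\{m^{-2},(N_0\theta)^{-2}\}$. In both cases, the average is at most $C|m|^{-1}\min\{1,m^2/(N_0\theta)^2\}$.

The spectral measure does not depend on the draw of $N$. So (8.1) and (3.1) give
$$\mathbb E|y_{lm}-g_{lm}f_m|^2\le CN_0^{-\alpha}(1+|m|)^{\alpha-1},$$
where the expectation includes $N$. Lemma 2(i) gives the same bound for $m=0$.

For $|m|\le K$, estimate $f_m$ by $y_{lm}/g_{lm}$, using the channel with the largest $|g_{lm}|$. Estimate the other coefficients by zero. Since
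$$\sum_{0<|m|\le K}\Delta_m^{-2}\le C\sum_LL^2K/L^M\le CK,$$
the risk is at most $C(K^{-2s}+N_0^{-\alpha}K^{2+\alpha})$. The choice $K=N_0^{\alpha/(2s+2+\alpha)}$ completes the proof. $\square$
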